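\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Stable}{P_{\textup{stab}}}
\newcommand{\Part}{P_{\textup{part}}}
\newcommand{\Mats}{P_{\textup{matsui}}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\aff}{aff}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{On the number of extra dimensions needed to project\\ a face of a stable set polytope onto a Matsui polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

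\begin{abstract}
Matsui polytopes are 0/1-polytopes with an NP-complete non-adjacency relation. Each is built from a 0/1-matrix $A$ with three ones in every row.
In 2017 A.\,N.~Maksimenko proved that a Matsui polytope is affinely equivalent to a face of a stable set polytope only if it is a segment.
We allow the face to be projected onto the Matsui polytope, and we estimate the least possible difference $\delta$ between their dimensions.
If $\kappa$ is the least number of cubical faces covering the vertices of the set partitioning polytope of $A$, then
$\lceil\log_2(\kappa+1)\rceil\le\delta\le\kappa$.
Maksimenko's theorem is the assertion that $\delta\ge1$ when $\kappa\ge1$.
Some matrix attains the lower bound for each $\kappa=2,4,8,\dots$, and some matrix attains the upper bound for each $\kappa\ge2$.
The number $\delta$ is always smaller than the dimension of the Matsui polytope, and for an explicit sequence of these polytopes it is exactly one third of the dimension.
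For this sequence almost as many extra dimensions are needed just to approximate the polytope within a constant factor sufficiently close to one.
\end{abstract}

Let $G=(V,E)$ be a graph. Its \emph{stable set polytope} is
\[
\Stable(G)=\conv\{x\in\{0,1\}^V \mid x_i+x_j\le1 \text{ for all } \{i,j\}\in E\}.
\]
For a 0/1-matrix $A$ with $n$ columns, the \emph{set partitioning polytope} is
\[
\Part(A)=\conv\{z\in\{0,1\}^n\mid Az=\one\}.
\]
Linear optimization over either family is NP-hard. Nevertheless, Chv\'atal's criterion~\cite{Chvatal} decides in polynomial time whether two given vertices are adjacent.

In 1995 Matsui~\cite{Matsui} constructed polytopes $\Mats(A)$ for which non-adjacency is NP-complete.
Maksimenko~\cite{Maks13} found them among the faces of the traveling salesman, knapsack, set covering and 3-satisfiability polytopes.
In 2017 he proved~\cite{Maks17} that they do not occur among the faces of stable set polytopes, unless $\Mats(A)$ is a segment.
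This obstruction disappears once projections are allowed. By~\cite{Maks12} and~\cite[Theorem~5]{Maks16}, every $\Mats(A)$ is an affine image of a face of a stable set polytope of polynomially bounded dimension.
So the number of extra dimensions that such a face needs is at most polynomial and, segments aside, at least one. We know of no better lower bound in the literature.

Below we bound this number from both sides, for every matrix $A$ with three ones in each row, in terms of coverings of $\Part(A)$ by cubical faces (Theorem~\ref{thm:main}).
The lower bound contains the theorem of~\cite{Maks17}.
We then compute the number exactly for two sequences of polytopes, one attaining each bound (Theorem~\ref{thm:sharp}). In particular, its worst-case growth is linear in the dimension.
For the first sequence the linear lower bound persists when the projection need only approximate the polytope with a small constant relative error (Theorem~\ref{thm:approx}).
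None of the lower bounds restricts the size of the graph or the coefficients of the projection.

\section{Definitions and conventions}

We write $[n]=\{1,\dots,n\}$ and denote the vertex set of a polytope $P$ by $\ext P$.
A polytope counts as a face of itself.
A face is \emph{cubical} if it is affinely equivalent to $[0,1]^r$ for some $r\ge0$.
A \emph{zonotope} is an affine image of a cube. Every nonempty face of a zonotope is a zonotope, and so is centrally symmetric.

A polytope is called a \emph{stable face} if it is affinely equivalent to a nonempty face of $\Stable(G)$ for some graph $G$.
We shall produce stable faces in two ways.

\begin{property}\label{pr:system}
Let $X\ne\varnothing$ be the set of 0/1-solutions of a system of constraints, each of the form $\sum_{i\in S}x_i\le1$ or $\sum_{i\in S}x_i=1$. Then $\conv X$ is a stable face.
\end{property}

Indeed, join two indices by an edge if they occur in a common constraint. The inequalities $\sum_{i\in S}x_i\le1$ describe the stable sets of this graph, and turning some of them into equations selects a face.

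\begin{property}\label{pr:prism}
The prism and the pyramid over a stable face are stable faces.
\end{property}

Indeed, adding an isolated node to $G$ replaces $\Stable(G)$ by its prism. Adding a node adjacent to all others replaces it by its pyramid.

\begin{definition}
The \emph{defect} of a nonempty polytope $P$ is
\[
\delta(P)=\min\{\dim H-\dim P\mid H \text{ is a stable face and } P \text{ is an affine image of } H\}.
\]
\end{definition}

Simplices are stable faces, so the defect is finite. It vanishes exactly when $P$ is itself a stable face.
If $F$ is a nonempty face of $P$, its preimage in $H$ is a face of $H$. Hence $\delta(F)\le\delta(P)$.

\begin{remark}
By Property~\ref{pr:system}, the nonempty faces of set packing, set partitioning and three-index assignment polytopes are stable faces. Conversely, every stable face occurs as a face in each of these families~\cite{Maks16}. Thus any of the three families may replace the stable set polytopes in the definition of the defect, and in all our results.
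\end{remark}

When $H$ is a face of $\Stable(G)$ and $\pi$ is an affine map, we always take $\aff H$ as the domain of $\pi$. The linear part of $\pi$ is denoted by $\lambda$ and is defined on the vectors parallel to $H$.
The kernel of $\lambda$ and all nonempty fibers of $\pi$ and $\lambda$ have dimension $\dim H-\dim\pi(H)$.
Every vertex of $\pi(H)$ is the image of some vertex of $H$, which we call its \emph{lift}. Other vertices of $H$ may be mapped to arbitrary points of $\pi(H)$.

\section{Matsui polytopes}

Call a 0/1-matrix $A$ \emph{admissible} if it has at least one row and every row contains exactly three ones. Let $n$ be the number of its columns.
Following~\cite{Maks17}, we define $\Mats(A)$ as the convex hull of the 0/1-vectors $(y_1,y_2,y_3,x,\bar x,x')\in\R^{3+3n}$ such that
\begin{align*}
x_j+\bar x_j=1,\qquad y_1+y_2+x'_j+\bar x_j&=2 &&\text{for all } j\in[n],\\
y_3+x_i+x'_j+x'_k&=2 &&\text{for each row with ones in columns } i<j<k.
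\end{align*}

We first choose coordinates that display the symmetry of this polytope. For a polytope $Z$ put
\begin{align*}
Q(Z)&=\conv\{\pm(1,z)\mid z\in\ext Z\},\\
M(Z)&=\conv\bigl(\{(\pm1,0,0,0)\}\cup(\{0\}\times[-1,1]\times Q(Z))\bigr).
\end{align*}
The polytope $Q(Z)$ is known as the twisted prism over $Z$ (see~\cite{Hansen,FHSZ}), and $M(Z)$ is a bipyramid over the prism over $Q(Z)$.
We write the points of $M(Z)$ as $(a,w,s,\xi)$, where $a,w,s$ are scalars.
The vertices of $M(Z)$ are the two \emph{apexes} $(\pm1,0,0,0)$ and the points $(0,w,s,sz)$ with $w,s\in\{-1,1\}$ and $z\in\ext Z$.
Up to linear isomorphism, $M(Z)$ depends only on the affine type of $Z$.
It is a segment if $Z=\varnothing$, and otherwise it has dimension $\dim Z+3$. Note also that $s\le1$ on $M(Z)$ and
\begin{equation}\label{eq:top}
M(Z)\cap\{s=1\}=\{0\}\times[-1,1]\times\{1\}\times Z.
\end{equation}

\begin{proposition}\label{prop:form}
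For admissible $A$, the polytope $\Mats(A)$ is affinely equivalent to $M(\Part(A))$.
\end{proposition}

\begin{proof}
This is a restatement of the list of vertices in~\cite{Maks17}. Make the invertible substitution
\[
a=y_1+y_2-1,\qquad w=y_1-y_2,\qquad s=2y_3-1-a,\qquad \xi=x-(1-y_3+a)\one.
\]
The defining equations become $\bar x=\one-x$, $x'=x-a\one$ and $Ax=(2+2a-y_3)\one$. The first two show that $\bar x$ and $x'$ can be dropped.
A 0/1-solution with $a=1$ has $x=\one$ and $y_3=1$, and one with $a=-1$ has $x=0$ and $y_3=0$. These two solutions give the apexes.
For $a=0$ we have $w=\pm1$, and either $y_3=1$, $x=z$ or $y_3=0$, $x=\one-z$, where $z$ is any vertex of $\Part(A)$. These solutions give the points $(0,w,s,sz)$.
\end{proof}

The apexes are adjacent exactly when $\Part(A)$ is empty. This is the source of the first of the two known results.

\begin{theorem}[Matsui {\cite[Theorem 4.1]{Matsui}}]\label{thm:matsui}
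Given an admissible matrix $A$, it is NP-complete to decide whether the apexes of $\Mats(A)$ are non-adjacent.
\end{theorem}

\begin{theorem}[Maksimenko {\cite[Theorem 2]{Maks17}}]\label{thm:maks}
If $A$ is admissible and $\Part(A)\ne\varnothing$, then $\delta(\Mats(A))\ge1$.
\end{theorem}

Our bounds use the following parameter.

\begin{definition}
Let $\kappa(A)$ be the least number of cubical faces of $\Part(A)$ whose union contains all its vertices. In particular, $\kappa(A)=0$ if and only if $\Part(A)=\varnothing$.
\end{definition}

There is also a description in terms of the matrix. Let $A$ be admissible and $Z=\Part(A)$. Call $N\subseteq[n]$ a \emph{transversal} if every row of $A$ has a one in some column of $N$. Let $Z_N$ be the face of $Z$ on which $z_j=0$ for all $j\in N$.

\begin{proposition}\label{prop:cubes}
If $N$ is a transversal, then $Z_N$ is empty or cubical.
If $Y\subseteq Z$ is a nonempty centrally symmetric polytope, then $Y\cap\ext Z\subseteq Z_N$ for some transversal $N$.
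\end{proposition}

\begin{proof}
After the variables in $N$ are set to zero, each equation of $Az=\one$ has at most two variables. The remaining variables split into connected groups linked by equations $z_i+z_j=1$. Each group has at most two feasible assignments, and different groups are independent. So $Z_N$ is empty or a product of points and segments.

Let $c$ be the center of $Y$ and let $N=\{j\mid c_j<1/2\}$. Since $Ac=\one$ and each row has three ones, $N$ is a transversal. If $z\in Y\cap\ext Z$, then $2c-z\in Y$ is nonnegative. Hence $z_j\le2c_j<1$, that is, $z_j=0$, for all $j\in N$.
\end{proof}

Thus $\kappa(A)$ is the least number of transversals such that every 0/1-solution of $Az=\one$ vanishes on one of them. Our main result is the following.

\begin{theorem}\label{thm:main}
For every admissible matrix $A$,
\[
\bigl\lceil\log_2(\kappa(A)+1)\bigr\rceil\ \le\ \delta(\Mats(A))\ \le\ \kappa(A).
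\]
If $\Part(A)\ne\varnothing$, then also $\delta(\Mats(A))\le\dim\Mats(A)-2$.
\end{theorem}

For example, the defect equals one if and only if $\Part(A)$ is affinely equivalent to a cube. In every other case the bound of Theorem~\ref{thm:maks} is not tight.

The extremal examples come from graphs. Let $\Gamma$ be a graph with at least one edge, and let $A_\Gamma$ be the matrix of the equations $z_i+z_j+z_{ij}=1$, one for each edge $\{i,j\}$. Then $A_\Gamma$ is admissible and $\Part(A_\Gamma)$ is affinely equivalent to $\Stable(\Gamma)$~\cite{Maks16}. We use two sequences of graphs.
\begin{itemize}
\item $T_m$ is the disjoint union of $m$ triangles.
\item $L_k$ has $k$ disjoint blocks $B_1,\dots,B_k$ of $4k^2$ nodes each, and further nodes $r_1,\dots,r_{k-1}$. The node $r_j$ is joined to all nodes of $B_1\cup\dots\cup B_j$, and there are no other edges.
\end{itemize}

\begin{theorem}\label{thm:sharp}
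\textup{(a)} For $m\ge1$ and $A=A_{T_m}$,
\[
\dim\Mats(A)=3m+3,\qquad \kappa(A)=2^m,\qquad \delta(\Mats(A))=m+1.
\]
\textup{(b)} For $k\ge2$ and $A=A_{L_k}$, we have $\kappa(A)=\delta(\Mats(A))=k$.
\end{theorem}

So for $D\ge6$ the largest defect of a Matsui polytope of dimension at most $D$ lies between $\lfloor D/3\rfloor$ and $D-2$. We do not determine the best constant in this linear growth.
Since passing to a face cannot increase the defect, the defect is also unbounded on the traveling salesman, knapsack and other families of~\cite{Maks13}.

\begin{remark}
There is a subfamily of Matsui polytopes with NP-complete non-adjacency in which \emph{every} member other than a segment has defect greater than a quarter of its dimension.
Replace each admissible $A$ with $n$ columns by the block diagonal matrix $A'$ with blocks $A$ and $A_{T_n}$.
Then $\Part(A')$ is empty exactly when $\Part(A)$ is, so Theorem~\ref{thm:matsui} holds for the matrices $A'$.
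A nonempty $\Part(A')$ has $\Part(A_{T_n})$ as a face, whence $\kappa(A')\ge2^n$. Thus $\delta(\Mats(A'))\ge n+1$, while $\dim\Mats(A')\le4n+3$.
\end{remark}

Finally, the lower bound for $T_m$ does not require an exact projection.

\begin{theorem}\label{thm:approx}
For every $\gamma>0$ there is $\varepsilon\in(0,1)$ such that the following holds for all $m\ge1$.
Let $P$ be the polytope $\Mats(A_{T_m})$, translated so that its center is the origin. If a stable face $H$ and an affine map $\pi$ satisfy
\[
(1-\varepsilon)P\subseteq\pi(H)\subseteq P,
\]
then $\dim H\ge\dim P+(1-\gamma)m$.
\end{theorem}

\section{Proof of Theorem \ref{thm:main}}

Let $Z=\Part(A)$. If $Z$ is empty, then $M(Z)$ is a segment, and both $\kappa(A)$ and the defect are zero. So assume that $Z\ne\varnothing$.

We begin with the lower bound. As in~\cite{Maks17}, we use the fact that the vertices of a Matsui polytope form pairs with a common midpoint. The lifts of these pairs need not have a common midpoint, so we shall sort them by parity. Parity arguments of this kind are classical in integer programming; see, for instance, the midpoint lemma of~\cite{LVZ}.

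Let $H$ be a face of $\Stable(G)$ and let $u,v\in\ext H$. Put $g=v-u$ and $D=\{i\mid u_i\ne v_i\}$. For a connected component $K$ of the induced subgraph $G[D]$, let $g_K$ be the vector that equals $g$ on $K$ and zero elsewhere. Define the cube
\[
C(u,v)=u+\sum_K\,[0,g_K].
\]
It contains $u$ and $v$, and its center is $(u+v)/2$. The exchange of components goes back to Chv\'atal~\cite{Chvatal}, and these cubes appear in~\cite{Kaibel,Voigt}. We recall the two facts about them that we need.

\begin{lemma}\label{lem:cube}
The cube $C(u,v)$ lies in $H$. If $u',v'\in\ext H$ and $u'+v'\equiv u+v\pmod2$, then $C(u',v')$ is a translate of $C(u,v)$.
\end{lemma}

\begin{proof}
Identify vertices of $H$ with stable sets. A node that belongs to both $u$ and $v$ has no neighbor in $D$. A vertex $y$ of the cube agrees with $u$ outside $D$, and with $u$ or $v$ on each component. Hence $y$ is stable. So is the opposite vertex $u+v-y$. The midpoint of these two vertices lies in the face $H$, so both lie in $H$.

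The parity of $u+v$ determines $D$, and therefore the components. On a component the entries of $g$ are $\pm1$, with opposite signs at the ends of every edge. Thus $K$ determines $g_K$ up to sign.
\end{proof}

Now let $\pi(H)=M(Z)$ and put $\delta=\dim H-\dim M(Z)$.

\begin{lemma}\label{lem:zono}
The vertices of $M(Z)$ can be covered by at most $2^\delta$ zonotopes that lie in $M(Z)$ and are centered at the origin.
\end{lemma}

\begin{proof}
For each pair of opposite vertices $p,-p$ choose lifts $u,v$. By Lemma~\ref{lem:cube}, the zonotope $\pi(C(u,v))$ lies in $M(Z)$. It contains $\pm p$ and is centered at the origin. Two translates with the same center coincide, so this zonotope depends only on the residue of $u+v$ modulo~2.

All the sums $u+v$ lie in the $\delta$-dimensional affine space $2\pi^{-1}(0)$. Their differences therefore form an integer matrix of rank at most $\delta$. Its rank modulo 2 is also at most $\delta$, because an odd minor is nonzero. So at most $2^\delta$ residues occur.
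\end{proof}

Let $Y_0$ be a zonotope of this covering that contains the apexes. We claim that for no $z\in\ext Z$ does $Y_0$ contain both $(0,1,1,z)$ and $(0,-1,1,z)$.
Suppose it does, and project to the coordinates $(a,w,s)$. The image of $M(Z)$ is the octahedron with vertices $(\pm1,0,0)$ and $(0,\pm1,\pm1)$. By central symmetry the image of $Y_0$ contains all six vertices, so it is the whole octahedron. But an octahedron has triangular faces and is not a zonotope.

Consequently, for each $z\in\ext Z$, one of the points $(0,\pm1,1,z)$ lies in a zonotope $Y\ne Y_0$ of the covering.
The face $Y\cap\{s=1\}$ is centrally symmetric. By~\eqref{eq:top}, its projection to the coordinates $\xi$ is a centrally symmetric polytope in $Z$, and it contains $z$.
By Proposition~\ref{prop:cubes}, all vertices $z$ served by the same $Y$ lie in one cubical face of $Z$.
Hence $\kappa(A)\le2^\delta-1$, which is the lower bound.

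We turn to the upper bounds. First,
\begin{equation}\label{eq:MQ}
\delta(M(Z))\le\delta(Q(Z))+1.
\end{equation}
Indeed, if a stable face $H$ maps onto $Q(Z)$, then $[-1,1]\times H$ maps onto $\{0\}\times[-1,1]\times Q(Z)$. Form a pyramid twice and send the two new vertices to the apexes of $M(Z)$. By Property~\ref{pr:prism} we get a stable face of dimension $\dim H+3$ that maps onto $M(Z)$, while $\dim M(Z)=\dim Q(Z)+2$.

The next lemma gives $\delta(\Mats(A))\le\kappa(A)$ when $m=1$. The general case is needed for Theorem~\ref{thm:sharp}.

\begin{lemma}\label{lem:upper}
Let $A$ be block diagonal with admissible blocks $A_1,\dots,A_m$, and let $\Part(A)\ne\varnothing$. Then
\[
\delta(\Mats(A))\le1+\sum_{l=1}^m\bigl(\kappa(A_l)-1\bigr).
\]
\end{lemma}

\begin{proof}
Put $k_l=\kappa(A_l)$. By Proposition~\ref{prop:cubes}, the vertices of $\Part(A_l)$ are covered by $k_l$ cubical faces defined by transversals $N_{l1},\dots,N_{lk_l}$. Let $c_{l1},\dots,c_{lk_l}$ be the centers of these faces.
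Let $H$ be the convex hull of the 0/1-solutions of the system
\[
A_lz^l=\one,\qquad t_0+\sum_{i=1}^{k_l}t_{li}=1,\qquad t_{li}+z^l_j\le1\quad(i\in[k_l],\ j\in N_{li}),
\]
where $l$ runs over $[m]$ and the variable $t_0$ is shared by all blocks. By Property~\ref{pr:system}, $H$ is a stable face. The vector $z=(z^1,\dots,z^m)$ lies in $Z=\Part(A)$, and the equations for $t$ give
\[
\dim H\le\dim Z+1+\sum_l(k_l-1)=\dim Q(Z)+\sum_l(k_l-1).
\]
Consider the affine map
\[
s=2t_0-1,\qquad \xi^l=z^l-2\sum_it_{li}c_{li}\quad(l\in[m]).
\]
The solutions with $t_0=1$ are mapped onto the points $(1,z)$, $z\in\ext Z$.
A solution with $t_0=0$ selects, for each $l$, an index $i$ and a vertex $z^l$ of the $i$th cube. Then $-\xi^l=2c_{li}-z^l$ is the opposite vertex of that cube. Since the cubes cover all vertices, these solutions are mapped onto the points $-(1,z)$, $z\in\ext Z$.
So the image of $H$ is $Q(Z)$, and it remains to apply~\eqref{eq:MQ}.
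\end{proof}

For the last assertion of the theorem we use the standard disjunctive construction~\cite{Balas}. The 0/1-solutions $(t^+,t^-,z^+,z^-)$ of
\begin{gather*}
t^++t^-=1,\qquad Az^++t^-\one=\one,\qquad Az^-+t^+\one=\one,\\
z^+_j+t^-\le1,\qquad z^-_j+t^+\le1\qquad(j\in[n])
\end{gather*}
are the points $(1,0,z,0)$ and $(0,1,0,z)$ with $z\in\ext Z$. Their convex hull is a stable face of dimension $2\dim Z+1$, and the map $(t^+-t^-,\,z^+-z^-)$ sends it onto $Q(Z)$.
By~\eqref{eq:MQ}, $\delta(M(Z))\le\dim Z+1=\dim M(Z)-2$. \qed

\section{Proof of Theorem \ref{thm:sharp}}

\textbf{(a)} The polytope $\Stable(T_m)$ is a product of $m$ tetrahedra, so the Matsui polytope has dimension $3m+3$.
A cubical face of this product contains no triangular face. Hence it is a product of vertices and edges, and it contains at most $2^m$ of the $4^m$ vertices.
On the other hand, two disjoint edges cover the vertices of a tetrahedron, and the products of such edges form a covering by $2^m$ cubes. So $\kappa(A_{T_m})=2^m$.
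Theorem~\ref{thm:main} gives $\delta\ge m+1$, and Lemma~\ref{lem:upper} with $A_l=A_{T_1}$ gives $\delta\le m+1$.

\medskip
\textbf{(b)} Let $Z=\Stable(L_k)$. Every stable set of $L_k$ is contained in one of the $k$ stable sets
\[
\{r_1,\dots,r_{t-1}\}\cup B_t\cup\dots\cup B_k,\qquad t\in[k].
\]
The subsets of a stable set are the vertices of a cubical face. Therefore $\delta(M(Z))\le\kappa(A_{L_k})\le k$, and it suffices to prove that $\delta(M(Z))\ge k$.

Suppose that $H$ is a face of $\Stable(G)$, that $\pi(H)=M(Z)$, and that $\delta=\dim H-\dim M(Z)\le k-1$.
We shall find $k+1$ affinely independent points in the $\delta$-dimensional fiber $\pi^{-1}(0)$. The next lemma supplies the functions that separate them. It says that the vertices at which a given component can be exchanged lie in a face where this exchange is always possible.

\begin{lemma}\label{lem:phi}
Let $u,v\in\ext H$ and $g=v-u$. Let $K$ be a component of the subgraph of $G$ induced by the support of $g$. There is an affine function $\varphi$, nonnegative on $H$, such that for every $y\in\ext H$:
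\begin{enumerate}
\item[\textup{(i)}] if $y+g$ or $y-g$ is a vertex of $H$, then $\varphi(y)=0$;
\item[\textup{(ii)}] if $\varphi(y)=0$, then $y+g_K$ or $y-g_K$ lies in $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\partial K$ be the set of nodes outside $K$ that have a neighbor in $K$, and let $E(K)$ be the edge set of $G[K]$. Put
\[
\varphi(y)=\sum_{i\in\partial K}y_i+\sum_{\{i,j\}\in E(K)}(1-y_i-y_j).
\]
Every term is nonnegative on $\Stable(G)$.

(i) Let $y'=y\pm g$ be a vertex. Each node of $K$ lies in exactly one of the stable sets $y,y'$, so each edge in $E(K)$ has exactly one end in $y$. A node of $\partial K$ is outside the support of $g$, so it lies in both of $y,y'$ or in neither. It has a neighbor in one of them, so it lies in neither.

(ii) If $\varphi(y)=0$, the restriction of $y$ to $K$ is a proper 2-coloring of the connected graph $G[K]$. Hence it equals the restriction of $u$ or of $v$. Replace it by the other one. This adds $\pm g_K$ to $y$, and the result is stable because $y$ vanishes on $\partial K$. By Lemma~\ref{lem:cube}, $g_K$ is parallel to $H$. So the new point lies in $\Stable(G)\cap\aff H=H$.
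\end{proof}

Consider tuples $x=(x_1,\dots,x_k)$ with $x_j\in\{0,1\}^{B_j}$. For $t\in[k]$ let $z_t(x)$ be the vertex of $Z$ that equals $x_j$ on $B_j$ for all $j\ge t$, equals $1$ at $r_{t-1}$ if $t\ge2$, and is zero elsewhere. Put
\[
p_t(x)=(0,1,1,z_t(x))\quad(t\in[k]),\qquad p_{k+1}(x)=(1,0,0,0).
\]
Fix one lift for every vertex of $M(Z)$. Let $u_t(x)$ and $v_t(x)$ be the lifts of $p_t(x)$ and $-p_t(x)$.

\begin{lemma}\label{lem:pigeon}
There is a tuple $x$ with the following property. For every $j\in[k]$ there are a tuple $x'\ne x$, differing from $x$ only in the $j$th entry, and a vector $g$ such that
\begin{equation}\label{eq:shift}
u_t(x')=u_t(x)+g,\qquad v_t(x')=v_t(x)-g\qquad\text{for all } t\le j.
\end{equation}
\end{lemma}

\begin{proof}
Fix $j$. The tuples are partitioned into \emph{$j$-lines}. Each consists of $2^{4k^2}$ tuples that agree in all entries but the $j$th. Define the \emph{$j$-signature} of $x$ to be the list of vectors
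\[
u_t(x)-u_1(x),\qquad u_1(x)+v_t(x)\qquad(t\le j).
\]
For $t\le j$ the difference $d_t=p_t(x)-p_1(x)$ is constant along a $j$-line. So along this line the two vectors above stay in the $\delta$-dimensional affine spaces $\lambda^{-1}(d_t)$ and $2\pi^{-1}(-d_t/2)$. Their entries lie in $\{-1,0,1\}$ and $\{0,1,2\}$, respectively.
A point of a $\delta$-dimensional affine space is determined by $\delta$ suitable coordinates, so each of these vectors takes at most $3^\delta$ values.

Hence at most $9^{k\delta}\le9^{k(k-1)}$ signatures occur on a $j$-line. The proportion of tuples whose $j$-signature is unique on their $j$-line is therefore at most $9^{k(k-1)}/16^{k^2}<1/k$.
So there is an $x$ that, for every $j$, shares its $j$-signature with another tuple $x'$ on its $j$-line. Then~\eqref{eq:shift} holds with $g=u_1(x')-u_1(x)$.
\end{proof}

Fix this $x$ and put
\[
c_t=\tfrac12\bigl(u_t(x)+v_t(x)\bigr)\in\pi^{-1}(0),\qquad t\in[k+1].
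\]
Let $j\in[k]$, and take $x'$ and $g$ from Lemma~\ref{lem:pigeon}.
Since $\lambda(g)=p_1(x')-p_1(x)\ne0$, some component $K$ of the support of $g$ has $e=\lambda(g_K)\ne0$.

We show that $e$ vanishes outside the coordinates $\xi_i$, $i\in B_j$. Both $p_1(x)$ and $p_1(x')$ lie in the face
\[
F=\{(0,1,1,\xi)\mid \xi\in Z,\ \xi \text{ agrees with } z_1(x) \text{ outside } B_j\}
\]
of $M(Z)$. By Lemma~\ref{lem:cube}, the points $u_1(x)+g_K$ and $u_1(x')-g_K$ lie in $H$. Their images $p_1(x)+e$ and $p_1(x')-e$ lie in $M(Z)$ and have their midpoint in $F$. Hence $p_1(x)+e\in F$, as required.

It follows that neither of the points $p_{j+1}(x)\pm e$ lies in $M(Z)$.
For $j<k$ these points have $s=1$, $\xi_{r_j}=1$ and a nonzero coordinate in $B_j$. This contradicts~\eqref{eq:top}, since $r_j$ is adjacent to all of $B_j$.
For $j=k$ they have $a=1$ but differ from the apex.
By central symmetry, the points $-p_{j+1}(x)\pm e$ are not in $M(Z)$ either.

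Let $\varphi$ be the function of Lemma~\ref{lem:phi} for $g$ and $K$.
By (i) and~\eqref{eq:shift}, $\varphi(c_t)=0$ for $t\le j$.
By (ii) and the previous paragraph, $\varphi$ is positive at $u_{j+1}(x)$ and at $v_{j+1}(x)$, so $\varphi(c_{j+1})>0$.
Thus $c_{j+1}\notin\aff\{c_1,\dots,c_j\}$ for every $j\in[k]$. The points $c_1,\dots,c_{k+1}$ are affinely independent, which contradicts $\delta\le k-1$. \qed

\section{Proof of Theorem \ref{thm:approx}}

Let $q$ be a positive integer, to be chosen at the end in terms of $\gamma$ alone. Put
\[
\eta=\frac1{160\cdot2^q},\qquad \varepsilon=\frac{\eta^2}3.
\]
In this section $\|\cdot\|$ is the maximum norm, and all distances and balls refer to it.

Realize the product of $m$ tetrahedra as the set $Z$ of all $(\xi_1,\dots,\xi_m)$ in which each \emph{block} $\xi_l\in\R^4$ is nonnegative and has coordinate sum~1. We may take $P=M(Z)$.
The linear span $W$ of $P$ consists of the vectors $(a,w,s,\xi)$ in which every block has coordinate sum $s$. On $P$ we have
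\begin{equation}\label{eq:valid}
|a|+|w|\le1,\qquad |s|\le1,\qquad \sum_{i=1}^4|\xi_{li}|\le1\quad(l\in[m]).
\end{equation}
Let $H$ be a face of $\Stable(G)$ with $(1-\varepsilon)P\subseteq\pi(H)\subseteq P$. Put $\delta=\dim H-\dim P=\dim\ker\lambda$.

\begin{lemma}\label{lem:near}
Every vector $x$ parallel to $H$ is within distance $10\|\lambda(x)\|$ of $\ker\lambda$.
\end{lemma}

\begin{proof}
Let $\lambda(x)=(a,w,s,\xi)\in W$ have norm $\rho$. Then
\[
(s,\xi)=(s+4\rho,\ \xi+\rho\one)-(4\rho,\ \rho\one)\in5\rho\,Q(Z)+4\rho\,Q(Z).
\]
Hence $(0,w,s,\xi)\in9\rho P$ and $\lambda(x)\in10\rho P$. Moreover, $\lambda(H-H)\supseteq2(1-\varepsilon)P\supseteq P$, and the vectors of $H-H$ have norm at most~1. So $\lambda(x)$ has a preimage of norm at most $10\rho$. Subtracting it from $x$ gives a point of the kernel.
\end{proof}

The vertices of $P$ need not have lifts, so we choose approximate ones. For $z\in\ext Z$ let $p=(0,1,1,z)$, and consider the affine function
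\[
\theta(a,w,s,\xi)=(1-w)+(1-s)+\frac1m\sum_{l=1}^m\bigl(1-\langle z_l,\xi_l\rangle\bigr).
\]
By~\eqref{eq:valid}, all its terms are nonnegative on $P$. Also $|a|\le1-w$ and $\|\xi_l-z_l\|\le1-\langle z_l,\xi_l\rangle$ on $P$.
Since $\theta((1-\varepsilon)p)=\eta^2$, some $u_z\in\ext H$ satisfies $\theta(\pi(u_z))\le\eta^2$.
Thus all coordinates of $\pi(u_z)-p$ are at most $\eta$ in absolute value, except those in at most $\eta m$ blocks.
In the same way we choose $v_z\in\ext H$ whose image approximates $-p$.

Let $I_z$ be the set of blocks that are exceptional for $u_z$ or for $v_z$, so that $|I_z|\le2\eta m$. Put
\[
\sigma_z=u_z+v_z,\qquad y_z=\pi(u_z)+\pi(v_z).
\]
All coordinates of $y_z$ lie in $[-2,2]$. Outside the blocks of $I_z$ they lie in $[-2\eta,2\eta]$.

Partition $[-2,2]$ into $1/\eta$ intervals of length $4\eta$. The \emph{type} of $z$ consists of the set $I_z$ and of the intervals containing the $4|I_z|$ exceptional coordinates of $y_z$.
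Let $h$ be the binary entropy function. The standard estimate $\sum_{i\le\beta m}\binom mi\le2^{h(\beta)m}$ for $\beta\le1/2$ bounds the number of types by
\begin{equation}\label{eq:types}
2^{h(2\eta)m}\,(1/\eta)^{8\eta m}.
\end{equation}
If $z$ and $z'$ have the same type, then $\|y_z-y_{z'}\|\le4\eta$. The next lemma replaces the parity count of Lemma~\ref{lem:zono}.

\begin{lemma}\label{lem:residues}
As $z$ runs over the vertices of one type, $\sigma_z$ takes at most $2^{(1+3/q)\delta}$ values modulo~2.
\end{lemma}

\begin{proof}
Fix $z^0$ of this type. Let $x_1,\dots,x_R$ be vectors of the form $\sigma_z-\sigma_{z^0}$, one for each residue that occurs. They are integer vectors of norm at most 2, and $\|\lambda(x_i)\|\le4\eta$. By Lemma~\ref{lem:near}, each is within $40\eta=2^{-q}/4$ of $\ker\lambda$.

Consider the $R^q$ sums
\[
x_{i_0}+2x_{i_1}+\dots+2^{q-1}x_{i_{q-1}}.
\]
They are pairwise distinct. Indeed, the residue of a sum determines $i_0$; after subtracting $x_{i_0}$ and halving, the residue determines $i_1$; and so on.
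Each sum is an integer vector of norm at most $2^{q+1}-2$, at distance less than $1/4$ from $\ker\lambda$.
Move each sum to a nearest point of $\ker\lambda$. The balls of radius $1/4$ in $\ker\lambda$ around the resulting points are disjoint, and they lie in the ball of radius $2^{q+1}$ around the origin. Comparing $\delta$-dimensional volumes gives $R^q\le2^{(q+3)\delta}$.
\end{proof}

Split $\ext Z$ into \emph{classes} according to the type of $z$ and the residue of $\sigma_z$ modulo~2.

\begin{lemma}\label{lem:class}
Each class contains at most $2^{(1+2\eta)m}$ vertices.
\end{lemma}

\begin{proof}
Fix $z$ in the class and let $Y=\pi(C(u_z,v_z))\subseteq P$.
For any $z'$ in the class, Lemma~\ref{lem:cube} shows that $Y$ is the translate of $\pi(C(u_{z'},v_{z'}))$ by the vector $(y_z-y_{z'})/2$, which has norm at most $2\eta$.
Hence, for $l\notin I_z$, the zonotope $Y$ contains points whose $l$th blocks are within $3\eta$ of $z'_l$ and of $-z'_l$.

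Suppose that for some $l\notin I_z$ the block $z'_l$ takes three different values on the class. These are three unit vectors. Project $Y$ to the corresponding three coordinates, and call them $\zeta_1,\zeta_2,\zeta_3$.
We get a zonotope on which the range of each $\zeta_i$ has length at least $2-6\eta$. By~\eqref{eq:valid}, the range of each of the four functions $\zeta_1\pm\zeta_2\pm\zeta_3$ has length at most~2.

On a zonotope $b+\sum_\nu[0,g^\nu]$, the range of a linear function $f$ has length $\sum_\nu|f(g^\nu)|$. Every $g\in\R^3$ satisfies
\[
2\bigl(|g_1|+|g_2|+|g_3|\bigr)\le\sum_{\pm,\pm}|g_1\pm g_2\pm g_3|.
\]
To see this, note that both sides are invariant under sign changes of the coordinates. For $g\ge0$ the left side is the sum of $g_1+g_2+g_3$, $g_1+g_2-g_3$, $g_1-g_2+g_3$ and $-g_1+g_2+g_3$.
Summing the inequality over the generators gives $6(2-6\eta)\le8$, that is, $\eta\ge1/9$. This contradicts the choice of $\eta$.

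So each block outside $I_z$ takes at most two values on the class. The class therefore has at most $2^{m-|I_z|}\,4^{|I_z|}\le2^{(1+2\eta)m}$ elements.
\end{proof}

The polytope $Z$ has $4^m$ vertices. By~\eqref{eq:types} and Lemmas~\ref{lem:residues} and~\ref{lem:class},
\[
4^m\le2^{h(2\eta)m}\,(1/\eta)^{8\eta m}\cdot2^{(1+3/q)\delta}\cdot2^{(1+2\eta)m}.
\]
Therefore
\[
\delta\ \ge\ \frac{1-2\eta-h(2\eta)-8\eta\log_2(1/\eta)}{1+3/q}\;m .
\]
The coefficient of $m$ depends only on $q$ and tends to 1 as $q\to\infty$. Choosing $q$ so that it is at least $1-\gamma$ completes the proof. \qed

\end{document}
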